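# Gaussian factors of folded noise and optimality of the quadratic penalty in multi-penalty regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal in $\mathbb R^n$ from $m$ linear measurements when non-Gaussian noise with i.i.d. entries is added before measuring. Suppose that $n/m\gg\log n$. We prove that, for every measurement matrix and up to a vanishing total variation error, the folded noise is the sum of folded Gaussian noise and an independent remainder. The Gaussian noise has almost the full variance on all but $o(n)$ coordinates. This holds far beyond the range in which the folded noise is itself nearly Gaussian. Consequently, every decoder can be simulated from Gaussian data, and for incoherent measurements the quadratic noise penalty attains the optimal support recovery threshold. For uniform noise the Gaussian comparison fails whenever $n/m$ is a constant multiple of $\log n$. The main tool is a central limit theorem in the convolution order for bounded independent random vectors, valid under the condition of the matrix Chernoff inequality.

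## 1 Introduction

A sparse signal is often perturbed before it reaches the measurement device. The data then take the form
$$y=A(u^\dagger+v)+\xi, \tag{1}$$
where $A\in\mathbb R^{m\times n}$, the signal $u^\dagger$ is $s$-sparse, and $v$ and $\xi$ are independent pre- and post-measurement noise. All $n$ entries of $v$ enter the $m$ measurements, so the effective noise variance grows by the factor $n/m$. This is known as noise folding [1, 2]. Multi-penalty regularization estimates signal and noise together by solving
$$\min_{u,v\in\mathbb R^n}\ \frac12\|A(u+v)-y\|_2^2+\frac\alpha q\|u\|_q^q+\frac\beta p\|v\|_p^p. \tag{2}$$

The exponent $p$ is meant to reflect the law of $v$, with $p=2$ for Gaussian and $p=\infty$ for uniform noise. Kereta, Maly and Naumova [14] develop fast solvers for $p=2$. They justify this restriction by the experiments in [18], where $p=2$ performed best even for uniform noise, and they leave other noise types open. Behind this lies a basic question: can any matrix and any decoder profit from the fact that the noise is not Gaussian?

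The central limit theorem does not answer it. For uniform noise and $m\gg n^{2/3}$, the total variation distance between $Av$ and the Gaussian vector with the same covariance can tend to one (Section 3.1).

### 1.1 Contribution

We show that $Av$ nevertheless *contains* almost all of that Gaussian vector as an independent summand.

- Theorem 2.3 treats arbitrary sums of independent vectors of norm at most $\rho$ in $\mathbb R^m$, with total covariance at most the identity. If $\rho^2\log m\to0$, the sum and its Gaussian counterpart are convolution factors of each other, up to a small extra noise. For isotropic i.i.d. vectors of norm $O(\sqrt m)$ this requires only $n\gg m\log m$ summands, which is optimal.
- Theorem 2.6 extracts a Gaussian factor from $Av$ with no extra noise and no assumption on $A$. The noise law needs only finite variance and a uniform component.
- Corollary 2.8 transfers lower bounds, for all signal classes and bounded losses, from Gaussian to general noise. Theorem 2.9 applies this to identify the support recovery threshold and shows that (2) attains it with $p=2$.
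- Proposition 3.1 shows that the range $n/m\gg\log n$ is exact.

### 1.2 Related Work

Information-theoretic limits for (1) with Gaussian $v$ were obtained in [1]. The whitening argument in [2] covers general noise but controls only its covariance. Decoders designed to reduce noise folding are studied in [3, 11, 14, 18]. The threshold $\sqrt{2\log n}+\sqrt{2\log s}$ for support recovery in the Gaussian sequence model is from [6].

Comparing location experiments through convolution factors is classical [20]. Coordinatewise reductions from uniform or Laplace noise to Gaussian noise appear in [17]. They reach small error by inflating the variance, whereas we lose only a factor $1-\varepsilon$.

Normal approximation in high dimension gives a different kind of information. The recent Berry–Esseen bound over convex sets with an absolute constant [16] is informative for $n\gg m^3$ isotropic i.i.d. summands. The Wasserstein bounds in [10, 22] reach nearly linear $n$, but they control an average over coordinates and do not transfer exact recovery statements. Approximating laws with a Gaussian component and finitely many matched moments are used in [23].

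Realizing cumulants by a polynomial of a Gaussian variable goes back to Cornish and Fisher [8]. Davie [9] used multivariate versions for couplings. Katsevich and Katsevich [13] use polynomial maps of each fixed order for Laplace-type densities, in dimension up to a power $1-c$ of the large parameter. We need an order that grows with the dimension, with estimates uniform in both. Lemma A.3 provides this and is the main new ingredient.

We also borrow flattening norms of tensors [15], the cumulant expansion [5], the shrinking radius in the Cauchy–Kovalevskaya theorem [19], the splitting of a law into a regular part and a rest [4], and the reweighting lemma of [7].

### 1.3 Notation

The columns of $A$ are $a_1,\dots,a_n$, and $A_I$ is the submatrix with columns in $I\subset[n]$. We write $\|\cdot\|_2$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The vectors $G,G',G''\in\mathbb R^m$ and $g\in\mathbb R^n$ are standard Gaussian, $Z_\Sigma\sim\mathcal N(0,\Sigma)$, and $\gamma=\mathcal N(0,1)$. Random vectors in a sum are independent unless their construction says otherwise. Constants $c,C>0$ may change from line to line.

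## 2 Main Results

We first fix the noise class and the order in which we compare noises.

**Definition 2.1.** A law $\nu$ on $\mathbb R$ is *admissible* if it has mean zero and variance one, and $\nu\ge p_0\,\mathrm{Unif}(J)$ for some $p_0>0$ and some bounded interval $J$ of positive length.

This includes every standardized law with a piecewise continuous density.

**Definition 2.2.** We write $X\rhd_\eta Y$ if there is a random vector $W$, independent of $Y$, with $d_{\rm TV}(X,Y+W)\le\eta$.

The relation is transitive, with errors adding. It is preserved by linear maps and by adding an independent vector to both sides. Also $Z_\Sigma\rhd_0Z_{\Sigma'}$ if $\Sigma'\preceq\Sigma$. Finally, let $\omega$ take finitely many values. If $X\rhd_{\eta(\omega)}Y$ conditionally on $\omega$, and the law of $Y$ does not depend on $\omega$, then mixing the laws of $W$ gives $X\rhd_{\mathbb E\eta(\omega)}Y$.

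### 2.1 Sums of Independent Vectors

**Theorem 2.3.** *Let $X_1,\dots,X_n$ be independent centered random vectors in $\mathbb R^m$ with $\|X_j\|_2\le\rho$. Suppose that $S=\sum_jX_j$ has covariance $\Sigma\preceq\mathrm{Id}$. Then for every $\varepsilon\in(0,1]$,*
$$S+\varepsilon G\ \rhd_\eta\ Z_\Sigma\qquad\text{and}\qquad Z_\Sigma+\varepsilon G\ \rhd_\eta\ S,\qquad \eta=Cm\exp(-c\,\varepsilon^6/\rho^2),$$
*where $c,C$ are absolute constants. In both relations $W$ can be chosen centered, with covariance at most $2\varepsilon^2\mathrm{Id}$.*

The proof is in Section A.3.

**Remark 2.4.** The summands may be discrete and need not be identically distributed. If $\rho^2\log m\to0$, then $\varepsilon$ and $\eta$ can both be made to tend to zero. In the second relation, $W$ approximately cancels the higher cumulants of $S$. Thus a small independent perturbation makes $S$ Gaussian in total variation.

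### 2.2 Folded Noise

To use Theorem 2.3 in (1), we must find the vector $\varepsilon G$ inside the noise itself. The next lemma, proved in Section A.4, does so for uniform noise.

**Lemma 2.5.** *Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[-1,1]$. Let $b_j\in\mathbb R^m$ satisfy $\sum_jb_jb_j^\top=\mathrm{Id}$ and $\|b_j\|_2\le\rho$. Then $\sum_j\zeta_jb_j\rhd_\eta G/16$ with $\eta=Cn\exp(-c/\rho^2)$ and absolute constants $c,C$.*

We can now state the main result. Its proof is in Section A.5.

**Theorem 2.6.** *Let $v$ have i.i.d. entries with an admissible law $\nu$, and let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\nu$ and $\varepsilon$, such that the following holds for every $A\in\mathbb R^{m\times n}$ and every $h>0$, with $\eta=Cn\exp(-ch/m)$.*

*(i) There is a set $H\subset[n]$ with $|H|\le h$ such that*
$$Av\ \rhd_\eta\ (1-\varepsilon)A_{H^c}\,g_{H^c}.$$

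*(ii) If $\nu$ has bounded support, there is a set $H\subset[n]$ with $|H|\le h$ such that*
$$(1+\varepsilon)Ag\ \rhd_\eta\ A_{H^c}\,v_{H^c}.$$

*If all leverage scores $a_j^\top(AA^\top)^+a_j$ are at most $m/h$, one can take $H=\emptyset$ in both parts.*

**Remark 2.7.** (i) If $m\log n=o(n)$, the choice $h=\lceil\sqrt{nm\log n}\,\rceil$ gives $h=o(n)$, and $\eta$ decays faster than every power of $n$.

(ii) Some exceptional set is needed, since $A=(\mathrm{Id}_m,0)$ observes $m$ noise entries directly. Some regularity of $\nu$ is needed too, since for random signs $Av$ takes finitely many values.

#### 2.2.1 Comparison of Decoders

Let $\mathcal U(n,s,\mu)$ consist of the $s$-sparse vectors in $\mathbb R^n$ whose non-zero entries have modulus at least $\mu$. Consider (1) with $\xi=0$ and noise law $\nu$. We measure support recovery by
$$\mathcal E_\nu(n,m,s,\mu)=\inf_{A,\ \hat I}\ \sup_{u^\dagger\in\mathcal U(n,s,\mu)}\mathbb E\,\big|\hat I(y)\,\triangle\,\mathrm{supp}(u^\dagger)\big|.$$
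The infimum runs over all $m\times n$ matrices and all, possibly randomized, support estimators.

**Corollary 2.8.** *In the setting of Theorem 2.6(i), for every decoder $\Delta$ there is a randomized decoder $\Delta'$ such that*
$$\sup_{u\in\mathbb R^n}d_{\rm TV}\Big(\Delta\big(A(u+v)+\xi\big),\ \Delta'\big(Au+(1-\varepsilon)A_{H^c}g_{H^c}+\xi\big)\Big)\le\eta.$$
*For integers $0<h<n$ and all $s,\mu$,*
$$\mathcal E_\gamma\big(n-h,m,s,\tfrac{\mu}{1-\varepsilon}\big)\le\mathcal E_\nu(n,m,s,\mu)+n\eta.$$
*If $\nu$ has bounded support, then also*
$$\mathcal E_\nu(n-h,m,s,\mu)\le\mathcal E_\gamma\big(n,m,s,\tfrac{\mu}{1+\varepsilon}\big)+n\eta.$$

*Proof.* Take $\Delta'(y)=\Delta(y+W)$. For the two inequalities, enlarge $H$ to exactly $h$ elements, measure with $A_{H^c}$, and extend signals by zero. Apply the given decoder to $(1-\varepsilon)y+W$ in the first case and to $(y+W)/(1+\varepsilon)$ in the second. The loss is at most $n$. ∎

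#### 2.2.2 Optimality of the Quadratic Penalty

Set
$$\mu^\star=\sqrt{2n/m}\,\big(\sqrt{\log n}+\sqrt{\log s}\big).$$

**Theorem 2.9.** *Let $\nu$ be admissible, $\xi=0$ and $\varepsilon\in(0,1)$. Let $n\to\infty$ with $m\log n=o(n)$ and $1\le s=o(n)$.*

*(i) We have $\liminf\mathcal E_\nu(n,m,s,(1-\varepsilon)\mu^\star)>0$.*

*(ii) Suppose that $\nu$ has bounded support, that $A$ has orthonormal rows, and that $\Gamma=\frac nmA^\top A$ satisfies $s\max_{i,j}|(\Gamma-\mathrm{Id})_{ij}|\to0$. For every $\beta>0$ there is an $\alpha$ such that the $u$-component $\hat u$ of any minimizer of (2), with $q=1$ and $p=2$, satisfies*
$$\sup_{u^\dagger\in\mathcal U(n,s,(1+\varepsilon)\mu^\star)}\mathbb E\,|\mathrm{supp}(\hat u)\,\triangle\,\mathrm{supp}(u^\dagger)|\to0.$$

Matrices as in (ii) exist when $s^2\log n=o(m)$, by the Johnson–Lindenstrauss lemma for random projections applied to $e_i$ and $e_i\pm e_j$. In this range no other exponent $p$, decoder or matrix improves the threshold, even in its constant. The proof is in Section A.6.

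## 3 Explicit Examples

In place of simulations, we delimit the results by examples that can be computed exactly. In this section $\nu$ is uniform on $[-\sqrt3,\sqrt3]$.

### 3.1 Distance from the Gaussian Law

Let $n=bm$, and let $A$ sum disjoint blocks of $b$ entries and divide by $\sqrt b$. The coordinates of $x=Av$ are independent, with variance one and fourth cumulant $-6/(5b)$. Hence $\sum_i(x_i^4-6x_i^2+3)$ has mean $-6m/(5b)$ and variance $O(m)$. For Gaussian noise it has mean zero and variance $O(m)$. Chebyshev's inequality gives $d_{\rm TV}(Av,Ag)\to1$ when $m\gg n^{2/3}$. Yet Theorem 2.6 applies, with $H=\emptyset$, for all $m=o(n/\log n)$.

### 3.2 Necessity of the Logarithm

**Sums of independent vectors.** Let the coordinates of $S$ be independent, each equal to $\rho$ times a sum of $\rho^{-2}$ random signs. If $\rho^2\log m\ge8$, then $\|S\|_\infty\le\frac14\sqrt{2\log m}$. So $\|S+G/2\|_\infty\le0.9\sqrt{2\log m}$ with probability tending to one. By Anderson's inequality, $\|G+W\|_\infty\le0.9\sqrt{2\log m}$ has vanishing probability, uniformly over independent $W$. Thus $S+G/2\rhd_\eta G$ forces $\eta\to1$, and the scale $\rho^2\log m$ in Theorem 2.3 is sharp.

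**Support recovery.** At the same scale, the shape of the noise starts to matter for recovery.

**Proposition 3.1.** *Fix $\tau>0$, and let $m=\lceil n/(\tau\log n)\rceil$ and $s=1$. There is $\vartheta_\tau<\min(1,\sqrt{6\tau})$ such that $\mathcal E_\nu(n,m,1,(1+\varepsilon)\vartheta_\tau\mu^\star)\to0$ for every $\varepsilon>0$. This is achieved by a decoder that returns at most one index.*

The proof is in Section A.7. For Gaussian noise, recovery below $\mu^\star$ is impossible in this regime too (Lemma A.4). So uniform noise is strictly easier for every $\tau$, and by an unbounded factor as $\tau\to0$. The decoder has loss at most two. The argument of Corollary 2.8 therefore shows that, for such $m$ and small $\varepsilon$, the relation in Theorem 2.6(i) cannot hold for all matrices with $|H|=o(n)$ and $\eta\to0$.

## 4 Discussion

For $n/m\gg\log n$, the variance of admissible pre-measurement noise is essentially the only feature of its law that a decoder can use. This supports the restriction to $p=2$ in [14]. The conclusion concerns random noise with independent entries, and we make no claim about adversarial noise. Three questions remain.

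First, our $W$ involves polynomials whose degree grows with $n$. An efficient sampler would make Corollary 2.8 a computational reduction as well. Second, we do not know the optimal dependence on $\varepsilon$ in Theorem 2.3, or whether admissibility can be weakened to having an absolutely continuous component. Third, Proposition 3.1 gives only an upper bound for $n/m\sim\tau\log n$. The exact threshold there, and the best exponent $p$, are open.

## A Proofs

### A.1 Tensor Estimates

Let $P\in(\mathbb R^m)^{\otimes r}$ with $r\ge2$. Splitting its indices into two non-empty groups turns $P$ into a matrix. Let $\|P\|_\flat$ be the largest spectral norm among these matrices. This norm is invariant under permuting indices, so symmetrization does not increase it. Splitting off a single index shows that $\|P\|_2\le\sqrt m\,\|P\|_\flat$.

**Lemma A.1.** *(a) Contract $P$ with $Q$ along at least one pair of indices, so that each keeps at least one free index. The result has $\flat$-norm at most $\|P\|_\flat\|Q\|_\flat$.*

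*(b) Let $Y_{j,l}$, for $j\le n$ and $l\le r$, be possibly dependent random vectors with $\|Y_{j,l}\|_2\le\rho$ and $\sum_j\mathbb EY_{j,l}Y_{j,l}^\top\preceq\mathrm{Id}$ for each $l$. Then $\|\sum_j\mathbb E\,Y_{j,1}\otimes\dots\otimes Y_{j,r}\|_\flat\le\rho^{r-2}$.*

*Proof.* (a) Let $K$ be the contracted indices. A splitting of the result has inputs $I_1\cup J_1$ and outputs $I_2\cup J_2$, where $I_1,I_2$ come from $P$ and $J_1,J_2$ from $Q$. The sets $I_1\cup I_2$, $J_1\cup J_2$, $I_1\cup J_1$ and $I_2\cup J_2$ are non-empty. Hence $I_1,J_2$ are both non-empty or $I_2,J_1$ are. By transposition, assume the former. The matrix is then
$$(\mathrm{Id}_{I_2}\otimes Q_{K\cup J_1\to J_2})(P_{I_1\to I_2\cup K}\otimes\mathrm{Id}_{J_1}),$$
and both splittings in this product are proper.

(b) For a unit tensor $\Phi$ of order $a\ge1$,
$$\sum_j\mathbb E\langle\Phi,Y_{j,1}\otimes\dots\otimes Y_{j,a}\rangle^2\le\rho^{2a-2}\sum_j\mathbb E\|\Phi(Y_{j,1},\cdot)\|_2^2\le\rho^{2a-2}.$$
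Apply this to both groups of indices and use Cauchy–Schwarz. ∎

Define Hermite tensors by $e^{\langle t,x\rangle-\|t\|_2^2/2}=\sum_d\langle t^{\otimes d},\mathrm{He}_d(x)\rangle/d!$. For symmetric $P,Q$ of orders $a,b$ we use the standard identities [12]
$$\mathbb E\langle P,\mathrm{He}_a(G)\rangle\langle Q,\mathrm{He}_b(G)\rangle=\mathbf 1_{a=b}\,a!\,\langle P,Q\rangle,$$
$$\partial_i\langle P,\mathrm{He}_a\rangle=a\langle P(e_i,\cdot),\mathrm{He}_{a-1}\rangle,\qquad (x_i-\partial_i)\langle P,\mathrm{He}_a\rangle=\langle P\otimes e_i,\mathrm{He}_{a+1}\rangle,$$
$$\langle P,\mathrm{He}_a\rangle\langle Q,\mathrm{He}_b\rangle=\sum_c c!\binom ac\binom bc\langle P\otimes_cQ,\mathrm{He}_{a+b-2c}\rangle.$$
Here $\otimes_c$ contracts $c$ pairs of indices.

If $|\varphi|\le1$ and $f(x)=\mathbb E\varphi(x+\theta G)$, then $\nabla^rf(x)=\theta^{-r}\mathbb E[\varphi(x+\theta G)\mathrm{He}_r(G)]$. The first identity gives
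$$\|\nabla^rf(x)\|_2\le\sqrt{r!}\,\theta^{-r}. \tag{3}$$

We also use the matrix Bernstein inequality [21] in the following form. Let $\sum_jb_jb_j^\top\preceq\mathrm{Id}$ and $\|b_j\|_2^2\le\delta$, and let $\chi_j\in[0,1]$ be independent. Then for $0<t\le1$,
$$\mathbb P\Big(\Big\|\sum_j(\chi_j-\mathbb E\chi_j)b_jb_j^\top\Big\|>t\Big)\le2m\,e^{-t^2/(3\delta)}. \tag{4}$$

### A.2 Prescribing Cumulants

A *field of order $r$* is a polynomial map $F:\mathbb R^m\to(\mathbb R^m)^{\otimes r}$. Write $F=\sum_d\langle F_d,\mathrm{He}_d\rangle$, where $F_d$ has order $r+d$ and is symmetric in its last $d$ indices, which are the ones paired with $\mathrm{He}_d$. For fields $F$, $M$, $U$ of orders $r\ge2$, $2$, $1$, and a multi-index $\mathbf i$ of length $r-1$, set
$$(\operatorname{div}F)_{\mathbf i}=\sum_j(x_j-\partial_j)F_{\mathbf ij},\qquad(FM)_{\mathbf il}=\sum_jF_{\mathbf ij}M_{jl},\qquad(\nabla U)_{jl}=\partial_jU_l.$$
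By the Hermite identities, $\operatorname{div}F$ has Gaussian mean zero, and
$$\|(\operatorname{div}F)_{d+1}\|_\flat\le\|F_d\|_\flat,\qquad\|(\nabla U)_d\|_\flat=(d+1)\|U_{d+1}\|_\flat. \tag{5}$$
Let $W=G+U(G)$, and let $f$ be smooth with bounded derivatives. Gaussian integration by parts gives
$$\mathbb E\langle\operatorname{div}F(G),\nabla^{r-1}f(W)\rangle=\mathbb E\langle(F+F\,\nabla U)(G),\nabla^rf(W)\rangle. \tag{6}$$

Fix an integer $k\ge1$. Let $\Pi$ delete the Hermite components of degree above $k$, and put
$$R=e^4\sqrt k,\qquad w_d(t)=(Re^{-t})^d\,e^{-d^2/(2k)}\quad(0\le t\le1).$$
For a field of order at least two that depends on $t\in[0,T]\subset[0,1]$, define
$$[F]=\sum_d\sup_{t\le T}w_d(t)\|F_d(t)\|_\flat.$$

**Lemma A.2.** *(a) If $F$ and $M$ have degree at most $k$, then $[FM]\le[F][M]$. The same holds for the weighted norm at any single time.*

*(b) If $F$ has order at least three, then $[\operatorname{div}F]\le R[F]$.*

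*(c) If $F$ has degree at most $2k$, then $\mathbb E\|(F-\Pi F)(G)\|_2\le\sqrt m\,e^{-k}[F]$ at every time $t\le T$.*

*Proof.* (a) By the product formula, $FM$ is a sum over $a,b,c$ of terms of degree $a+b-2c$. The coefficient of each is $c!\binom ac\binom bc$ times a symmetrized contraction of $F_a$ and $M_b$ along $c+1$ pairs. Both tensors keep a free index, so Lemma A.1(a) applies. Since $a,b\le k$ and $(Re^{-t})^2\ge e^4k$,
$$\frac{w_{a+b-2c}}{w_aw_b}=(Re^{-t})^{-2c}\exp\Big(-\frac{ab}k+\frac{2c(a+b-c)}k\Big)\le e^{-ab/k}k^{-c}.$$
Consequently,
$$c!\binom ac\binom bc\,w_{a+b-2c}\le e^{-ab/k}\frac{(ab/k)^c}{c!}\,w_aw_b.$$
The factors in front of $w_aw_b$ do not depend on $t$, and their sum over $c$ is at most one.

(b) Use (5) and $w_{d+1}\le Rw_d$.

(c) The left side is at most $\sqrt m\sum_{k<d\le2k}\sqrt{d!}\,\|F_d\|_\flat$. For these $d$ we have $\sqrt{d!}\le(2k)^{d/2}$ and $w_d\ge(e^2\sqrt k)^d$. Thus $\sqrt{d!}\le e^{-k}w_d$. ∎

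The next lemma realizes a small differential operator with constant coefficients by a flow of probability measures, up to an exponentially small error. The operator may have any order and either sign.

**Lemma A.3.** *Let $U^0=\sum_{d=1}^{k+1}\langle U^0_d,\mathrm{He}_d\rangle$ be a field of order one. Let $K_r(t)\in(\mathbb R^m)^{\otimes r}$, for $2\le r\le\ell$, be continuous on $[0,1]$. Assume*
$$\sum_d d\,R^{d-1}\|U_d^0\|_\flat\le\frac18,\qquad\sum_{r=2}^\ell(2R)^{r-2}\sup_t\|K_r(t)\|_\flat\le\frac1{32}. \tag{7}$$
*Then there is a $C^1$ path of fields $U^t$, $t\in[0,1]$, starting at $U^0$ and depending continuously on the data, with the following properties. The vector $U^t(G)$ is centered with covariance at most $\mathrm{Id}/16$. For $W_t=G+U^t(G)$ and every smooth $f$ with bounded derivatives,*
$$\Big|\frac d{dt}\mathbb Ef(W_t)-\sum_{r=2}^\ell\mathbb E\langle K_r(t),\nabla^rf(W_t)\rangle\Big|\le\sqrt m\,e^{-k}\sum_{r=2}^\ell(2R)^{2-r}\sup_x\|\nabla^rf(x)\|_2.$$

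*Proof.* **The equation.** Let $U$ be a centered field of order one and degree at most $k+1$, and put $M=\nabla U$. Set $F^{\ell+1}=0$. Define fields $F^r$ of order $r$ and degree at most $k$, successively for $r=\ell,\dots,2$, by
$$F^r+\Pi(F^rM)=K_r(t)+\Pi\operatorname{div}F^{r+1}. \tag{8}$$
By Lemma A.2(a) at time one, these linear systems are uniquely solvable on the open set
$$\mathcal O=\Big\{U:\ \sum_dw_d(1)\|M_d\|_\flat<1\Big\}.$$
The solutions are smooth in $U$ and continuous in $t$. We let $U^t$ solve the finite-dimensional differential equation $\dot U=\operatorname{div}F^2$, starting at $U^0\in\mathcal O$.

**Existence up to time one.** Suppose that the solution exists on $[0,T]$ and that $[M]\le1/2$ there. By (8) and Lemma A.2,
$$[F^r]\le2\sup_t\|K_r(t)\|_\flat+2R[F^{r+1}].$$
With (7), this yields
$$[F^r]\le\tfrac1{16}(2R)^{2-r}. \tag{9}$$
By (5), $\|\dot M_d\|_\flat\le(d+1)\|F^2_d\|_\flat$. Since $w_d(t)=e^{-d(t-t')}w_d(t')$,
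$$w_d(t)\|M_d(t)\|_\flat\le w_d(0)\|M_d(0)\|_\flat+(d+1)\int_0^te^{-d(t-t')}w_d(t')\|F^2_d(t')\|_\flat\,dt'.$$
For all $d\ge0$ and $t\le1$ we have $(d+1)\int_0^te^{-d(t-t')}dt'\le2$. Taking suprema and summing over $d$ gives
$$[M]\le\tfrac18+2[F^2]\le\tfrac14.$$
The quantity $[M]$ is continuous in $T$ and is at most $1/8$ at $T=0$. Hence it never exceeds $1/4$. The solution thus stays in a compact subset of $\mathcal O$, exists on $[0,1]$, and depends continuously on the data.

For $1\le d\le k+1$ we have $\sqrt{d!}\le d\,w_{d-1}$. So for every unit vector $e$,
$$\operatorname{Var}\langle e,U^t(G)\rangle\le\sum_dd!\,\|U^t_d\|_\flat^2\le[M]^2\le\tfrac1{16}.$$

**The error.** Rewrite (8) as
$$F^r+F^rM=K_r+\operatorname{div}F^{r+1}+E^r,\qquad E^r=(1-\Pi)\big(F^rM-\operatorname{div}F^{r+1}\big).$$
By (9) and Lemma A.2, $\mathbb E\|E^r(G)\|_2\le\sqrt m\,e^{-k}(2R)^{2-r}$. We start from
$$\frac d{dt}\mathbb Ef(W_t)=\mathbb E\langle\operatorname{div}F^2(G),\nabla f(W_t)\rangle$$
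and apply (6) for $r=2,\dots,\ell$ in turn. The result is $\sum_r\mathbb E\langle K_r+E^r(G),\nabla^rf(W_t)\rangle$, which proves the claim. ∎

### A.3 Proof of Theorem 2.3

Put $\theta=\varepsilon/\sqrt2$ and $k=\lfloor c_0\theta^6/\rho^2\rfloor$ with $c_0=(512e^4)^{-2}$. Then
$$4R\rho/\theta\le\theta^2/128. \tag{10}$$
We may assume $k\ge3$, since otherwise $\eta\ge1$ for large $C$.

**Cumulant bounds.** For a centered vector $X$ with $\|X\|_2\le\rho$, the $r$-th cumulant tensor is
$$\kappa_r(X)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\ \mathbb E\,X^{(\pi(1))}\otimes\dots\otimes X^{(\pi(r))}.$$
Here $\pi$ runs over the partitions of $[r]$, $\pi(l)$ is the block containing $l$, and different blocks carry independent copies of $X$. Partitions with a singleton contribute zero.

The sum $\sum_\pi(|\pi|-1)!$ counts ordered partitions whose first block contains $1$. Each is determined by a permutation starting with $1$ and a set of cut points, so the sum is at most $2^{r-1}(r-1)!$. With Lemma A.1(b), and writing $\kappa_r=\sum_j\kappa_r(X_j)$, we get for $r\ge2$
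$$\|\kappa_r(X)\|_2\le2^{r-1}(r-1)!\,\rho^{r-2}\,\mathbb E\|X\|_2^2,\qquad\|\kappa_r\|_\flat\le2^{r-1}(r-1)!\,\rho^{r-2}. \tag{11}$$

**Cumulant expansion.** Consider the functional
$$\mathcal L\psi=\mathbb E\langle X,\nabla\psi(X)\rangle-\sum_{r=2}^k\frac{\mathbb E\langle\kappa_r(X),\nabla^r\psi(X)\rangle}{(r-1)!}.$$
With $\Lambda(t)=\log\mathbb Ee^{\langle t,X\rangle}$, we have $\mathbb E\langle X,t\rangle e^{\langle t,X\rangle}=\langle t,\nabla\Lambda(t)\rangle e^{\Lambda(t)}$. Hence $\mathcal Le^{\langle t,\cdot\rangle}=O(\|t\|_2^{k+1})$ as $t\to0$, and $\mathcal L$ vanishes on polynomials of degree at most $k$.

Let $D=\sup\|\nabla^{k+1}\psi\|_2$. After subtracting the Taylor polynomial of degree $k$ at zero, we have $\|\nabla^r\psi(x)\|_2\le D\|x\|_2^{k+1-r}$ for $r\le k$. By (11),
$$|\mathcal L\psi|\le2^k\rho^{k-1}D\,\mathbb E\|X\|_2^2. \tag{12}$$

Now let $|\varphi|\le1$ be measurable, $f=\mathbb E\varphi(\cdot+\theta G')$, and $S_\lambda=\lambda S+\sqrt{1-\lambda^2}\,Z_\Sigma$. For $0<\lambda<1$ and any $x$,
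$$\frac d{d\lambda}\mathbb Ef(S_\lambda+x)=\sum_j\mathbb E\langle X_j,\nabla f(S_\lambda+x)\rangle-\lambda\,\mathbb E\langle\Sigma,\nabla^2f(S_\lambda+x)\rangle.$$
Apply (12) to each $X_j$, conditionally on all other variables. The terms with $r=2$ cancel, leaving
$$\frac d{d\lambda}\mathbb Ef(S_\lambda+x)=\sum_{r=3}^k\frac{\lambda^{r-1}}{(r-1)!}\mathbb E\langle\kappa_r,\nabla^rf(S_\lambda+x)\rangle+\mathrm{Rem}. \tag{13}$$
Using $\sum_j\mathbb E\|X_j\|_2^2\le m$, (3) and (10),
$$|\mathrm{Rem}|\le2^km\rho^{k-1}\sqrt{(k+1)!}\,\theta^{-k-1}\le2m(k+1)\theta^{-2}\Big(\frac{2\rho\sqrt{k+1}}\theta\Big)^{k-1}\le Cme^{-k}.$$

**Cancellation.** Let $\lambda(t)$ be either $t$ or $1-t$. Apply Lemma A.3 with $U^0=0$, $\ell=k$, $K_2=0$ and
$$K_r(t)=-\frac{\lambda'(t)\lambda(t)^{r-1}}{\theta^r(r-1)!}\,\kappa_r\qquad(3\le r\le k).$$
Condition (7) holds by (10) and (11), because $2\theta^{-2}\sum_{i\ge1}(4R\rho/\theta)^i\le1/32$.

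Take $W_t$ independent of $S$ and $Z_\Sigma$, and differentiate $\mathbb Ef(S_{\lambda(t)}+\theta W_t)$. The sum in (13), multiplied by $\lambda'(t)$, cancels the sum in Lemma A.3. The lemma is used with the test function $x\mapsto\mathbb Ef(S_\lambda+\theta x)$, whose $r$-th derivative has norm at most $\sqrt{r!}\le k^{r/2}$ by (3). Therefore
$$\Big|\frac d{dt}\mathbb Ef(S_{\lambda(t)}+\theta W_t)\Big|\le Cme^{-k}+2k\sqrt m\,e^{-k}\le Cme^{-k/2}.$$
Integrate over $[0,1]$. Since $W_0=G$, and $W_t$ does not depend on $\varphi$,
$$d_{\rm TV}\big(S_{\lambda(0)}+\varepsilon G,\ S_{\lambda(1)}+W\big)\le Cme^{-k/2},\qquad W=\theta W_1+\theta G'.$$
The two choices of $\lambda$ give the two relations. Finally, $W$ is centered with covariance at most $\theta^2\big((5/4)^2+1\big)\mathrm{Id}\preceq2\varepsilon^2\mathrm{Id}$. ∎

### A.4 Proof of Lemma 2.5

The idea is that, after a suitable conditioning, the sum is a small nonlinear perturbation of a Gaussian vector. Lemma A.3 then lets us run the heat equation backwards.

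Put $k=\lfloor(65e^4\rho)^{-2}\rfloor$, so that $R\rho\le1/65$. We may assume $k\ge1$. Let $\phi(x)=\mathbb E\,\mathrm{sgn}(x+g_1)$. Then $\phi(g_j)$ is uniform on $[-1,1]$, and we take $\zeta_j=\phi(g_j)$. We have $|\phi^{(d)}|\le\sqrt{d!}$ by (3), and also $\phi'>0$ and $\mathbb E\phi'(g_1)=\pi^{-1/2}>1/2$.

Let $B$ have columns $b_j$. The vector $G=Bg$ is standard Gaussian and independent of $g^\perp=g-B^\top G$. Given $g^\perp$, the sum $S=\sum_j\zeta_jb_j$ equals $\Psi(G)$, where
$$\Psi(x)=\sum_j\phi\big(\langle b_j,x\rangle+g_j^\perp\big)\,b_j.$$
The Hermite coefficients of $\Psi$ are
$$\Psi_d=\frac1{d!}\sum_j\mathbb E[\phi^{(d)}(g_j)\mid g^\perp]\,b_j^{\otimes(d+1)}.$$
By Lemma A.1(b), $\|\Psi_d\|_\flat\le\rho^{d-1}/\sqrt{d!}$ for $d\ge1$. The truncation $V_0=\sum_{d\le k+1}\langle\Psi_d,\mathrm{He}_d(G)\rangle$ therefore satisfies
$$\mathbb E\big[\|S-V_0\|_2^2\mid g^\perp\big]\le m\sum_{d\ge k+2}\rho^{2d-2}\le me^{-2k}. \tag{14}$$

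The symmetric matrix $L=\Psi_1\preceq\mathrm{Id}$ is the conditional expectation of $\tilde L=\sum_j\phi'(g_j)b_jb_j^\top\succeq0$. By (4), $\tilde L\succeq\mathrm{Id}/2$ except with probability $2me^{-c/\rho^2}$. By Markov's inequality, this event has conditional probability at least $1/2$ for all $g^\perp$ outside a set of probability $4me^{-c/\rho^2}$. For these good values, $L\succeq\mathrm{Id}/4$.

Fix a good $g^\perp$. Then $V_0=\Psi_0+L(G+U^0(G))$ with $U^0=L^{-1}\sum_{d=2}^{k+1}\langle\Psi_d,\mathrm{He}_d\rangle$, and
$$\sum_dd\,R^{d-1}\|U_d^0\|_\flat\le8\sum_{d\ge2}(R\rho)^{d-1}\le\frac18.$$
Apply Lemma A.3 with $\ell=2$ and $K_2=-L^{-2}/512$, whose norm is at most $1/32$. Set
$$V_t=\Psi_0+LW_t+\frac{\sqrt t}{16}G'.$$
In the derivative of $\mathbb Ef(V_t)$, the last term contributes $\mathbb E\Delta f(V_t)/512$. This cancels $\mathbb E\langle K_2,L\nabla^2f(V_t)L\rangle$. Hence, conditionally on $g^\perp$,
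$$|\mathbb Ef(V_1)-\mathbb Ef(V_0)|\le\sqrt m\,e^{-k}\sup\|\nabla^2f\|_2. \tag{15}$$

For the other values of $g^\perp$, put $V_1=G'/16$. Then $V_1-G'/16$ is a measurable function of $g$, and so it is independent of $G'$. Take $f=\mathbb E\varphi(\cdot+\theta G'')$ with $|\varphi|\le1$ and $\theta=e^{-k/3}$. By (3), (14) and (15),
$$d_{\rm TV}(S+\theta G'',V_1+\theta G'')\le C\sqrt m\,e^{-k/3}+4me^{-c/\rho^2}.$$

It remains to remove the smoothing. Since $BB^\top=\mathrm{Id}$, the vector $S+\theta G''$ has the law of $B(\zeta+\theta g')$, with $g'$ an independent copy of $g$. Comparing coordinate by coordinate gives $d_{\rm TV}(\zeta+\theta g',\zeta)\le n\theta$. As $m\le n$, the lemma follows. ∎

### A.5 Proof of Theorem 2.6

Put $\delta=m/h$.

**Part (i).** We use [7, Lemma 1]. It states that there are weights $t_j\in[0,1]$, at most $m/\delta$ of them different from one, such that
$$t_j\,a_j^\top\Big(\sum_it_ia_ia_i^\top\Big)^+a_j\le\delta\qquad\text{for all }j.$$
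Let $H=\{j:t_j<1\}$. If all leverage scores are at most $\delta$, we take $t_j\equiv1$.

The summands $v_ja_j$ with $t_j=0$ can be absorbed into $W$, so we discard them. The remaining columns span a space of dimension at most $\min(m,n)$. If this space is trivial, there is nothing to prove. Otherwise we work in it, and change coordinates so that
$$\sum_jt_ja_ja_j^\top=\mathrm{Id},\qquad t_j\|a_j\|_2^2\le\delta.$$

*Splitting the noise.* Let $J$ be the interval from Definition 2.1, with length $2r$. For small $p_1\le p_0$ and large $b$, let $p_2\nu_2$ be the restriction of $\nu-p_1\mathrm{Unif}(J)$ to $[-b,b]$, where $\nu_2$ is a probability measure. Then
$$\nu=p_1\mathrm{Unif}(J)+p_2\nu_2+p_3\nu_3$$
for some probability measure $\nu_3$. As $p_1\to0$ and $b\to\infty$, the moments of $p_2\nu_2$ of orders $0,1,2$ tend to those of $\nu$. Fix $p_1$ and $b$ such that
$$p_2\operatorname{Var}(\nu_2)\ge(1-\varepsilon)^2,\qquad\operatorname{Var}(\nu_2)\le2.$$

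Sample each $v_j$ by first drawing its type $1$, $2$ or $3$. For type $1$, also draw which of $N_j=\lceil t_j^{-1/2}\rceil$ equal subintervals of $J$ contains $v_j$. Let $\omega$ collect these labels. Given $\omega$, the vector $Av$ is the sum of three independent parts:
$$S_1=\sum_{j\text{ of type }1}\frac r{N_j}\zeta_ja_j,\qquad S_2=\sum_{j\notin H\text{ of type }2}\big(v_j-\mathbb E[v_j\mid\omega]\big)a_j,$$
and a remainder. Here the $\zeta_j$ are independent and uniform on $[-1,1]$.

Let $\Sigma_1=\sum_{j\text{ of type }1}r^2N_j^{-2}a_ja_j^\top$, and let $\Sigma_2\preceq2\,\mathrm{Id}$ be the conditional covariance of $S_2$. Put $\theta=\min(1,r\sqrt{p_1}/64)$. We have $t_j/4\le N_j^{-2}\le t_j$. By (4), applied to the vectors $\sqrt{t_j}\,a_j$, the bounds
$$\Sigma_1\succeq\frac{p_1r^2}8\mathrm{Id},\qquad\Sigma_2+\theta^2\mathrm{Id}\succeq(1-\varepsilon)^2A_{H^c}A_{H^c}^\top \tag{16}$$
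hold except with probability $Cne^{-c/\delta}$.

*Extracting the factor.* Fix $\omega$ satisfying (16). All relations below hold with error $Cne^{-c/\delta}$.

The vectors $\Sigma_1^{-1/2}(r/N_j)a_j$ have squared norm at most $8\delta/p_1$. Lemma 2.5 and (16) give
$$S_1\rhd\Sigma_1^{1/2}G/16\rhd\sqrt2\,\theta G.$$
The summands of $S_2$ have norm at most $2b\sqrt\delta$. Theorem 2.3, applied to $S_2/\sqrt2$, gives $S_2+\theta G\rhd Z_{\Sigma_2}$. Altogether,
$$Av\ \rhd\ S_1+S_2\ \rhd\ S_2+\theta G+\theta G'\ \rhd\ Z_{\Sigma_2+\theta^2\mathrm{Id}}\ \rhd\ (1-\varepsilon)A_{H^c}g_{H^c}.$$
The law on the right does not depend on $\omega$. Averaging over $\omega$ proves (i).

**Part (ii).** Restrict to the range of $A$ and normalize so that $AA^\top=\mathrm{Id}$. The set $H=\{j:\|a_j\|_2^2>\delta\}$ has at most $m/\delta=h$ elements. The sum $S=A_{H^c}v_{H^c}$ has covariance $\Sigma\preceq\mathrm{Id}$ and summands of norm at most $C\sqrt\delta$. By Theorem 2.3,
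$$(1+\varepsilon)G\ \rhd_0\ Z_\Sigma+\varepsilon G\ \rhd_\eta\ S.\qquad∎$$

### A.6 Proof of Theorem 2.9

The Gaussian lower bound adapts the coordinatewise argument of [6] to arbitrary matrices.

**Lemma A.4.** *If $1\le s=o(n)$, then $\liminf\mathcal E_\gamma(n,m,s,(1-\varepsilon)\mu^\star)>0$ for every sequence $m$ and every $\varepsilon\in(0,1)$.*

*Proof.* We may assume that $A$ has at most $m$ rows and that they are orthonormal. Then $Ag$ is standard Gaussian, and at least $\varepsilon n/2$ columns satisfy $\|a_j\|_2^2\le(1+\varepsilon)m/n$. For these columns and $\mu=(1-\varepsilon)\mu^\star$,
$$\mu\|a_j\|_2\le b:=(1-\varepsilon/2)\big(\sqrt{2\log n}+\sqrt{2\log s}\big).$$
Choose among them $s$ disjoint groups of size $N=\lfloor\varepsilon n/(2s)\rfloor$. Independently in each group, let the signal vanish with probability $1/2$, and otherwise have one entry $\mu$ at a uniformly random position.

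To bound the error at a coordinate $j$, reveal all other coordinates. Consider the event that those in the group of $j$ vanish. On it we test a Gaussian shift of length at most $b$, with prior weights $1/2$ and $1/(2N)$. Let $\bar\Phi$ be the Gaussian tail function. By the Neyman–Pearson lemma, summing over $j$ bounds the Bayes risk from below by
$$\tfrac12\inf_t\big(sN\,\bar\Phi(t)+s\,\bar\Phi(b-t)\big).$$
If $t\le(1-\varepsilon/2)\sqrt{2\log n}$, the first term tends to infinity. Otherwise the second is at least $s\bar\Phi((1-\varepsilon/2)\sqrt{2\log s})$, which is bounded away from zero over $s\ge1$. ∎

**Part (i).** Apply Corollary 2.8 with $\varepsilon/2$ and with $h$ as in Remark 2.7. Then $n\eta\to0$, and replacing $n$ by $n-h$ changes $\mu^\star$ by a factor $1+o(1)$. Lemma A.4 gives the claim.

**Part (ii).** Put $z=\Gamma v$, $\sigma=\sqrt{2n/m}$ and $\delta=\max_{i,j}|(\Gamma-\mathrm{Id})_{ij}|$. We eliminate the noise variable from (2), as in [11, 14], and use $AA^\top=\mathrm{Id}$. Then $d=\hat u-u^\dagger$ minimizes
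$$\tfrac12d^\top\Gamma d-z^\top d+\lambda\|u^\dagger+d\|_1,\qquad\lambda=\alpha(1+1/\beta)\,n/m.$$
Choose $\alpha$ so that $\lambda=(1+\varepsilon/2)\sigma\sqrt{\log n}$, and put $\lambda'=(1+\varepsilon/4)\sigma\sqrt{\log n}$.

Let $Q\subset[n]$ have bounded size. Since $\Gamma^2=\frac nm\Gamma$, each signed sum $\sum_{j\in Q}\pm z_j$ is a linear form in $v$ with bounded coefficients and variance $(1+o(1))|Q|\sigma^2/2$. Also $\sqrt{\log n}=o(\sigma)$. Bernstein's inequality thus gives, for $t=O(\sqrt{\log n})$,
$$\mathbb P\Big(\min_{j\in Q}|z_j|\ge\sigma t\Big)\le2^{|Q|}e^{-(1-o(1))|Q|t^2}. \tag{17}$$
By a union bound, with probability $1-o(1/n)$ we have $\|z\|_\infty\le2\lambda$, and at most $K=\lceil4/\varepsilon\rceil$ indices satisfy $|z_j|>\lambda'$. The complementary event contributes $o(1)$ to the risk.

On the good event, let $I$ consist of these indices and $\mathrm{supp}(u^\dagger)$. Comparing $d$ with zero gives
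$$0\le\tfrac12d^\top\Gamma d\le3\lambda\|d_I\|_1-(\lambda-\lambda')\|d_{I^c}\|_1,$$
so $\|d\|_1\le C\|d_I\|_1$. As $s\delta\to0$, for large $n$ we have
$$d^\top\Gamma d\ge\|d\|_2^2-\delta\|d\|_1^2\ge\frac{\|d_I\|_1^2}{2(s+K)}.$$
Hence $\|d\|_1\le Cs\lambda$ and $\|(\Gamma-\mathrm{Id})d\|_\infty=o(\lambda)$.

By the optimality conditions, $\hat u$ is the soft thresholding of $u^\dagger+z-(\Gamma-\mathrm{Id})d$ at level $\lambda$. A false detection at $j$ therefore requires $|z_j|>\lambda'$. A missed entry requires
$$|z_j|\ge\sigma\big(\tfrac\varepsilon4\sqrt{\log n}+(1+\varepsilon)\sqrt{\log s}\big).$$
By (17), the expected numbers of both kinds of error tend to zero, uniformly in $u^\dagger$. ∎

### A.7 Proof of Proposition 3.1

The cumulant generating function of $\nu$ is $\Lambda(t)=\log\big(\sinh(\sqrt3t)/(\sqrt3t)\big)$, and $\Lambda(t)<t^2/2$ for $t\ne0$. Its Legendre transform $\Lambda^*$ increases continuously from $0$ to $\infty$ on $[0,\sqrt3)$, and $\Lambda^*(x)>x^2/2$ for $x>0$. Define $x_\tau$ by $\Lambda^*(x_\tau)=1/(4\tau)$, and put $\vartheta_\tau=\sqrt{2\tau}\,x_\tau$. Then $\vartheta_\tau<\min(1,\sqrt{6\tau})$.

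Let $b=\lceil2n/m\rceil+1\sim2\tau\log n$, so that $\vartheta_\tau\mu^\star\sim bx_\tau$. Arrange the coordinates in $b\times b$ squares, the last possibly incomplete, and measure all row and column sums. For large $n$ this takes at most $2b\lceil n/b^2\rceil\le m$ measurements.

Let $T_j$ be the row sum plus the column sum through $j$. Its noise part $N_j$ is $2v_j$ plus a sum of at most $2b-2$ other entries of $v$. Put $t=2b(1+\varepsilon/2)x_\tau$. For large $n$, Chernoff's bound and the convexity of $\Lambda^*$ give
$$\mathbb P(|N_j|>t)\le2\exp\big(-2b(1+\varepsilon/3)\Lambda^*(x_\tau)\big)=n^{-1-\varepsilon/3+o(1)}.$$
So $\max_j|N_j|\le t$ with probability tending to one.

The decoder returns a maximizer of $|T_j|$ if the maximum exceeds $t$, and the empty set otherwise. On the above event it is correct for $u^\dagger=0$.

Now let $u^\dagger=\mu e_i$ with $|\mu|\ge(1+\varepsilon)\vartheta_\tau\mu^\star$. At most $2b-1$ indices share a row or column with $i$. By Hoeffding's inequality, with probability tending to one, all of them satisfy $|N_j|\le b^{2/3}$. Then for large $n$,
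$$|T_i|\ge2|\mu|-b^{2/3}>\max\big(t,\ |\mu|+b^{2/3}\big)\ge\max_{j\ne i}|T_j|.$$
The decoder is again correct. Its loss is at most two, so its risk tends to zero. ∎
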